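# The Price of Exact Truthfulness in Dynamic Contextual Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bank account mechanisms are truthful because their fees are calibrated to the buyer's value distribution, and their robust versions for contextual auctions settle for approximate truthfulness. We ask whether this concession is necessary. In a contextual auction, an error in the buyer's preference vector only translates her value distribution. We use this to build a non-clairvoyant mechanism that is *exactly* truthful for every preference vector in a confidence set and every discount factor. For every noise distribution it earns a constant fraction of the optimal clairvoyant revenue, less a term linear in the estimation error. We then determine what exact truthfulness costs. If the location of the value $v$ is known up to an interval of width $\Delta>0$, the optimal long-run revenue per stage is $\mathbb E[(v-\mathbb E[v]-\Delta)^+]$, up to an additive constant multiple of the static revenue. The exactly truthful optimum equals the static revenue for monotone hazard rate noise, and its share of the full surplus tends to one as the gap between dynamic and static revenue grows.

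## 1 Introduction

A seller who meets the same buyer repeatedly can earn far more by linking the auctions than by running them separately, even if the buyer must never end up with negative total utility [Papadimitriou et al., 2016]. Bank account mechanisms do this by recording the utility that the buyer has accumulated and charging entry fees against it [Mirrokni et al., 2016, 2018]. Their truthfulness rests on *balance independence*: a larger balance brings a higher fee and a better offer, and the two cancel in expectation. The cancellation is computed from the value distribution, so an estimation error ordinarily breaks it.

Deng, Lahaie and Mirrokni [2019] address this problem for contextual auctions, where the value is a linear function of the item's features plus noise of known distribution. Their starting point is the assertion that, with an inexact estimate, no dynamic mechanism can both use the prior and be exactly incentive-compatible. They therefore let the buyer misreport and use her impatience to bound the misreports. With estimation error $\delta$ and $T$ stages, their mechanism earns $1/3$ of the optimal clairvoyant revenue minus $O(\delta^{1/3}T)$.

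Their analysis allows arbitrary small perturbations of the values, and for such errors we confirm the assertion (Proposition 4.1). The errors that arise in a contextual auction are more special: a wrong preference vector moves the distribution without changing its shape. In this work we ask: *how much can a dynamic mechanism earn if it must be exactly truthful for every preference vector that the seller cannot rule out?*

Such a mechanism needs two offers whose values to the buyer differ by the same amount under a whole interval of translations. We construct such offers for every non-negative distribution with finite mean, and we show that the construction is nearly the best possible. This gives three results.

- **Every horizon.** An exactly truthful non-clairvoyant mechanism earns $1/13$ of the optimal clairvoyant revenue minus $O(\delta T)$, even from a fully patient buyer. With other weights, the fraction tends to $1/2$ as the gap between dynamic and static revenue grows (Theorem 3.1).
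- **Large markets.** The mechanism collects the entire welfare, except for the static revenue times a logarithmic factor and a lower-order term. The estimation error appears only inside the logarithm (Theorem 3.2).
- **The optimum.** For identically distributed stages, we give an exact variational formula for the best long-run revenue (Theorem 4.1) and evaluate it up to a constant multiple of the static revenue (Theorem 4.2). The logarithmic loss above is unavoidable, including its leading constant.

Our worst-case fraction is smaller than the $1/3$ available under approximate truthfulness. Some constant loss is inherent: for small errors, we show that the best long-run fraction guaranteed over all noise distributions lies between $1/11$ and $1/e$. We do not determine this constant.

### Related Work

Ashlagi et al. [2016] and Mirrokni et al. [2016] study optimal dynamic mechanisms under ex-post individual rationality. Mirrokni et al. [2018] introduce non-clairvoyance. From them we take the mixture of a free item, an offer with a fee, and Myerson's auction, as well as the upper bound on the benchmark. Balseiro et al. [2018] approach the full surplus over long horizons. All of these works assume exact distributions.

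Amin et al. [2013, 2014] and Golrezaei et al. [2019] learn prices from an impatient buyer and compete with static benchmarks. Deng et al. [2019] compete with a constant fraction of the dynamic benchmark, and Deng et al. [2020] with the whole of it. These policies limit misreports but do not remove them. Our mechanism removes them, and takes the confidence set as given, as in Section 3 of Deng et al. [2019]. Our upper bounds also cover mechanisms that learn from the bids. Agrawal et al. [2018] study robustness to the buyer's behavior under a known distribution, and Balseiro et al. [2021] show that static mechanisms are minimax optimal in a broad class of problems with an unknown one.

Incentive compatibility for a set of beliefs has been studied in static environments. For rich sets of beliefs it is close to ex-post incentive compatibility or is generically unattainable [Lopomo et al., 2021, Jehiel et al., 2012]. Ollár and Penta [2025] design transfers from terms whose expectations the belief restrictions pin down. Our fee is a term of this kind. The difficulty here is to realize it as a difference of two feasible offers. The analytic tools are classical: Carlson's inequality [Carlson, 1934] and the quotient of a Fourier transform by its conjugate, familiar from prediction theory [Levinson and McKean, 1964].

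## 2 Preliminaries

A seller (he) offers one item in each of $T$ stages to a single buyer (she). Her values $v_t\sim F_t$ are independent. Values and bids lie in an interval $V_t$, which is either $[0,a_t]$ or $[0,\infty)$. After seeing $v_t$ she bids $b_t$, receives the item with probability $x_t(b_{(1,t)})$, and pays $p_t(b_{(1,t)})$, where $b_{(1,t)}=(b_1,\dots,b_t)$. Her stage utility is $v_tx_t-p_t$. As in Deng et al. [2019], bids are her only messages. All rules are measurable and all expected payments are finite.

**Candidate Distributions.** At stage $t$ the seller is given a set $\mathcal F_t$ of distributions on $V_t$ that contains $F_t$ and does not depend on the bids. All candidates have finite positive means. A mechanism is *non-clairvoyant* if stage $t$ uses neither $T$ nor the later sets. Unless we say otherwise, the candidates are translates of one another.

**Assumption 1.** *There are a random variable $X_t\ge0$ of known distribution and a known width $\Delta_t\ge0$ such that $\mathcal F_t$ consists of the laws of $X_t+\theta$ for $\theta\in[0,\Delta_t]$.*

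In a contextual auction, $v_t=a_t(\langle\boldsymbol\sigma,\boldsymbol\zeta_t\rangle+\varepsilon_t)$. The seller sees $a_t$, the context $\boldsymbol\zeta_t$ with $\|\boldsymbol\zeta_t\|\le1$, and the law of $\varepsilon_t$. Suppose he knows $\boldsymbol\sigma$ up to distance $\delta$ and discards the translations that leave $V_t$. Then Assumption 1 holds with $\Delta_t\le2\delta a_t$. Under the condition $\sum_ta_t=O(T)$ of Deng et al. [2019], we get $\sum_t\Delta_t=O(\delta T)$. We need no assumption on densities or on how contexts are generated.

**Incentive Constraints.** Fix $F_{(1,T)}$ and a discount factor $\gamma\in[0,1]$. Let $C_t(b_{(1,t)})$ be the expectation of $\sum_{s>t}\gamma^{s-t}(v_sx_s-p_s)$ when all later bids are truthful. The mechanism is *dynamic incentive-compatible* (DIC) if, for all $t$, $b_{(1,t-1)}$ and $v_t\in V_t$,

$$v_t\in\arg\max_{b_t}\ v_t\,x_t(b_{(1,t)})-p_t(b_{(1,t)})+C_t(b_{(1,t)}).\tag{DIC}$$

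It is *exactly truthful* if it is DIC for every sequence of candidates and every $\gamma\in[0,1]$. Our upper bounds use only the case $\gamma=1$.

**Participation Constraints.** For every sequence of values, truthful bidding must give

$$\sum_{t=1}^T\big(v_t\,x_t(v_{(1,t)})-p_t(v_{(1,t)})\big)\ge0.\tag{ex-post IR}$$

**Benchmarks.** Let $\mathsf{Rev}$ denote the expected total payment, and let $\mathsf{Mye}(F)=\max_r r\Pr_{v\sim F}[v\ge r]$. Write $\mu_t=\mathbb E[v_t]$ and

$$\mathsf{Wel}=\sum_t\mu_t,\qquad \mathsf{Stat}=\sum_t\mathsf{Mye}(F_t),\qquad \mathsf{Err}=\sum_t\Delta_t.$$

Let $\mathsf{Opt}$ be the clairvoyant benchmark of Mirrokni et al. [2018]. It is the best revenue of an ex-post IR mechanism that knows $F_{(1,T)}$ and is DIC for it with $\gamma=1$. Then $\mathsf{Stat}\le\mathsf{Opt}\le\mathsf{Wel}$.

**Price Lotteries.** A *lottery* $\pi$ is a distribution over posted prices $r\in[0,\infty]$, where $r=\infty$ means no sale. A truthful buyer obtains utility $u_\pi(v)=\int(v-r)^+d\pi(r)$ from it. For $v\sim F$, we write $U_F(\pi)=\mathbb E[u_\pi(v)]$ for her expected utility and $P_F(\pi)\le\mathsf{Mye}(F)$ for her expected payment. Their sum is the expected welfare $\int\mathbb E[v\mathbf 1\{v\ge r\}]\,d\pi(r)$.

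## 3 Exactly Truthful Non-clairvoyant Mechanism

The fee in a bank account mechanism pays for an upgrade from one offer to another. In the mechanism of Mirrokni et al. [2018], the offer at zero balance is no sale, so the upgrade is worth more when the distribution moves up. We choose both offers so that all candidates agree on its worth.

**Definition 3.1.** *Lotteries $(\pi,\pi^0)$ form a* balanced pair with fee $\phi$ *for a set $\mathcal F$ if $U_F(\pi)-U_F(\pi^0)=\phi$ for all $F\in\mathcal F$.*

### 3.1 The Mechanism

**Mechanism 1.** *The mechanism $B(\lambda_G,\lambda_P,\lambda_M)$ has non-negative weights summing to one and starts from $\mathrm{bal}_1=0$. At stage $t$ it takes a balanced pair $(\pi_t,\pi_t^0)$ for $\mathcal F_t$ with fee $\phi_t\ge0$, by default the pair of Lemma 3.1 below. The allocation and payment are the weighted averages of those of three components.*

**Give-for-free Mechanism** *(weight $\lambda_G$). Post the price $0$.*

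**Balanced Lottery with Fee** *(weight $\lambda_P$). Let $\alpha_t$ be the largest $\alpha\in[0,1]$ with $\lambda_P\alpha\phi_t\le\mathrm{bal}_t$. Charge $\alpha_t\phi_t$ and post a price drawn from $\alpha_t\pi_t+(1-\alpha_t)\pi_t^0$.*

**Myerson's Auction** *(weight $\lambda_M$). Post the monopoly price $r_t^*$ of $X_t$.*

*The balance then changes by the reported utility: $\mathrm{bal}_{t+1}=\mathrm{bal}_t+b_tx_t-p_t$.*

The first guarantee holds for every horizon and every sequence of distributions.

**Theorem 3.1.** *Mechanism 1 is non-clairvoyant, exactly truthful and ex-post IR. Whichever candidates are the true ones,*

$$\mathsf{Rev}\big(B(\tfrac1{12},\tfrac1{12},\tfrac56)\big)\ge\frac{\mathsf{Opt}}{13}-\mathsf{Err},$$

$$\mathsf{Rev}\big(B(\tfrac12,\tfrac12,0)\big)\ge\frac{\mathsf{Opt}}2-\mathsf{Stat}\Big(4+\frac12\ln\frac{\mathsf{Opt}}{\mathsf{Stat}}\Big)-\mathsf{Err}.$$

The second bound exceeds $\mathsf{Opt}/3-\mathsf{Err}$ once $\mathsf{Opt}\ge35\,\mathsf{Stat}$. When no single stage dominates, the mechanism competes with the welfare itself.

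**Theorem 3.2.** *Suppose $\mathbb E[v_t^2]\le A\mu_t$ for all $t$, as holds when $v_t\le A$. Then for every $\lambda\in(0,1]$,*

$$\mathsf{Rev}\big(B(\lambda,1-\lambda,0)\big)\ge(1-\lambda)\left[\mathsf{Wel}-\mathsf{Stat}\Big(7+\ln\frac{\mathsf{Wel}+\mathsf{Err}}{\mathsf{Stat}}\Big)\right]-\frac{9A}{\lambda^2}.$$

We now prove both theorems. The proofs of the lemmas are in Appendix B.

### 3.2 Analysis

**Proposition 3.1.** *With any balanced pairs, Mechanism 1 is exactly truthful and ex-post IR, and its payments are non-negative.*

*Proof.* Stage $t$ consists of a price lottery and the charge $\mathsf{fee}_t=\min(\mathrm{bal}_t,\lambda_P\phi_t)$, which does not depend on $b_t$. Hence a truthful bid maximizes the stage utility. For any $F\in\mathcal F_t$, the expected stage utility is

$$\lambda_G\,\mathbb E_F[v]+\lambda_P\,U_F(\pi_t^0)+\lambda_M\,\mathbb E_F[(v-r_t^*)^+],\tag{1}$$

because the terms in $\alpha_t$ cancel. So $C_t$ does not depend on the bids, for any $\gamma$, and DIC follows. Moreover,

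$$\mathrm{bal}_{t+1}\ge\mathrm{bal}_t-\mathsf{fee}_t+\lambda_Gb_t\ge0.\tag{2}$$

Under truthful bidding the balance is the cumulative utility, which gives ex-post IR. □

#### 3.2.1 Constructing a Balanced Pair

The next lemma is the main step.

**Lemma 3.1.** *Let $X\ge0$ have mean $\mu\in(0,\infty)$ and monopoly revenue $c$, and let $\Delta\ge0$. The laws of $X+\theta$, $\theta\in[0,\Delta]$, admit a balanced pair with fee*

$$\phi\ge\max\big\{0,\ \mathbb E[(X-\mu-\Delta)^+]-6c\big\}.$$

Differentiating in $\theta$ shows that the two lotteries must sell with the same probability under every translation. For Gaussian noise this would force $\pi=\pi^0$, since a Gaussian location family is complete. What makes the construction possible is that values are non-negative.

Let $\Psi$ be the utility from a random price of order $\mu$, and let $X'$ be an independent copy of $X$. We find a function $H$ with

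$$\mathbb E[H(\theta+X)]=\mathbb E[\Psi(\theta-X-X')]\qquad\text{for all }\theta\in\mathbb R.\tag{3}$$

The noise enters the right side with a minus sign, so that side vanishes for all $\theta\le0$. After a translation by $\Delta$, the positive and negative parts of $H''$ give the two lotteries, and $-H(-\Delta)$ gives the fee, up to normalization.

Solving (3) is a deconvolution, and the Fourier transform $\chi$ of the noise may vanish. However, the multiplier that takes $\Psi$ to $H$ is $\chi^2/\bar\chi$. This is a Lipschitz function of $\chi$, which lets us bound the mass of $H''$ for every noise distribution.

The tail bound in Lemma A.1 puts the fee in a convenient form.

**Corollary 3.1.** *For all $\epsilon\in(0,1]$, we have $\phi_t\ge(1-\epsilon)\mu_t-\epsilon\Delta_t-(6+\ln\frac1\epsilon)\,\mathsf{Mye}(F_t)$.*

#### 3.2.2 Collecting the Fees

The following bound is due to Mirrokni et al. [2016, 2018]. We include a proof for completeness.

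**Lemma 3.2.** $\mathsf{Opt}\le\mathsf{Stat}+\mathbb E\big[\min_{1\le\tau\le T}\big(\sum_{t<\tau}v_t+\sum_{t>\tau}\mu_t\big)\big]$.

The fees of Mechanism 1 satisfy a bound of the same shape.

**Lemma 3.3.** *Under truthful bidding, $\sum_t\mathsf{fee}_t\ge\min_{1\le\tau\le T}\big(\lambda_G\sum_{t<\tau}v_t+\lambda_P\sum_{t>\tau}\phi_t\big)$.*

*Proof of Theorem 3.1.* Take weights $(\lambda,\lambda,1-2\lambda)$. Under $F_t$, the price $r_t^*$ earns at least the monopoly revenue of $X_t$, which is at least $\mathsf{Mye}(F_t)-\Delta_t$. We count only this revenue and the fees. Lemma 3.3, Corollary 3.1 and Lemma 3.2 give

$$\begin{aligned}\mathsf{Rev}&\ge\lambda\Big[(1-\epsilon)(\mathsf{Opt}-\mathsf{Stat})-\epsilon\,\mathsf{Err}-\big(6+\ln\tfrac1\epsilon\big)\mathsf{Stat}\Big]+(1-2\lambda)(\mathsf{Stat}-\mathsf{Err})\\&\ge\lambda(1-\epsilon)\,\mathsf{Opt}+\Big(1-\lambda\big(9+\ln\tfrac1\epsilon\big)\Big)\mathsf{Stat}-\mathsf{Err}.\end{aligned}$$

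For the first bound, set $\lambda=1/12$ and $\epsilon=1/13$, and use $\ln13<3$. For the second, set $\lambda=1/2$ and $\epsilon=\mathsf{Stat}/\mathsf{Opt}$. □

In a large market, a small weight on the free item keeps the balance high enough to pay almost every fee in full.

**Lemma 3.4.** *Suppose $\mathbb E[v_t^2]\le A\mu_t$ for all $t$. For arbitrary candidate sets and balanced pairs with $\phi_t\ge0$,*

$$\mathsf{Rev}\big(B(\lambda,1-\lambda,0)\big)\ge(1-\lambda)\sum_t\big(P_{F_t}(\pi_t)+\phi_t\big)-\frac{9A}{\lambda^2}.$$

Theorem 3.2 follows from Lemma 3.4 and Corollary 3.1 with $\epsilon=\mathsf{Stat}/(\mathsf{Wel}+\mathsf{Err})$.

## 4 Optimal Revenue under Exact Truthfulness

We now show that little more can be earned. In this section, all stages have the same candidate set $\mathcal F$ and the same true distribution $F\in\mathcal F$, with mean $\mu$. Omitted proofs are in Appendix C.

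### 4.1 Reduction to Balanced Pairs

For an arbitrary set $\mathcal F$, define

$$\mathsf{Val}(F,\mathcal F)=\sup\big\{P_F(\pi)+\phi:\ (\pi,\pi^0)\text{ is a balanced pair for }\mathcal F\text{ with fee }\phi\big\}.$$

Taking $\pi=\pi^0$ shows that $\mathsf{Val}\ge\mathsf{Mye}(F)$ and that negative fees never help.

**Theorem 4.1.** *Every exactly truthful, ex-post IR mechanism, clairvoyant or not, earns at most $T\cdot\mathsf{Val}(F,\mathcal F)$ under $F$. If $F$ has finite variance, Mechanism 1 with a suitable pair and suitable weights earns $T\cdot\mathsf{Val}(F,\mathcal F)-O(T^{2/3})$, where the constant depends on $F$.*

The upper bound extracts a balanced pair from an arbitrary mechanism. Here $\pi$ is its average offer under truthful play, and $\pi^0$ is its average offer to a buyer who always bids zero.

When $\mathcal F=\{F\}$, the prices $0$ and $\infty$ form a balanced pair with fee $\mu$, so $\mathsf{Opt}/T\to\mu$ for finite variance. Thus $\mathsf{Val}/\mu$ is the long-run share of the optimal revenue that survives exact truthfulness.

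### 4.2 When Static Pricing Is Optimal

**Proposition 4.1.** *We have $\mathsf{Val}(F,\mathcal F)=\mathsf{Mye}(F)$ in each of the following cases.*

1. *$F$ has no atoms and, for some $\delta>0$, $\mathcal F$ contains the law of $sv$ for every $s\in[1-\delta,1]$, where $v\sim F$.*
2. *Assumption 1 holds with $\Delta>0$, and $X$ has a density with non-decreasing hazard rate.*

The error model in Assumption 2 of Deng et al. [2019] includes small rescalings, so the first case proves their assertion for that model when stages are identically distributed. The second case shows that translations also have a cost. If $F$ is exponential, any positive width lowers the long-run revenue from $\mu$ to $\mu/e$.

### 4.3 The Final Characterization

The fee of Lemma 3.1 is optimal up to an additive $9c$.

**Lemma 4.1.** *In the setting of Lemma 3.1 with $\Delta>0$, every balanced pair has fee $\phi\le\mathbb E[(X-\mathbb E[X]-\Delta)^+]+3c$.*

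Since $v-\mu$ has the law of $X-\mathbb E[X]$, and $c\le\mathsf{Mye}(F)$, Lemmas 3.1 and 4.1 give our characterization.

**Theorem 4.2.** *Under Assumption 1 with $\Delta>0$,*

$$\mathbb E_F[(v-\mu-\Delta)^+]-6\,\mathsf{Mye}(F)\ \le\ \mathsf{Val}(F,\mathcal F)\ \le\ \mathbb E_F[(v-\mu-\Delta)^+]+4\,\mathsf{Mye}(F).$$

*A single balanced pair attains the lower bound for all $F\in\mathcal F$.*

**Corollary 4.1.** *Suppose Assumption 1 holds with $0<\Delta\le\mu/2$, and let $\rho=\mu/\mathsf{Mye}(F)$. Then*

$$\frac{\mathsf{Val}(F,\mathcal F)}{\mu}\ge\max\Big\{\frac1{11},\ 1-\frac{7+\ln(3\rho/2)}{\rho}\Big\}.$$

*The constant $1/11$ cannot be raised above $1/e$. For every $\rho\ge1$ there is an $F$ with $\mathsf{Val}/\mu\le1-(\ln\rho-3)/\rho$ for all $\Delta>0$.*

So among distributions whose dynamic revenue is $\rho$ times their static revenue, the worst-case share lost to exact truthfulness is $(\ln\rho\pm O(1))/\rho$.

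## References

S. Agrawal, C. Daskalakis, V. Mirrokni, and B. Sivan. Robust repeated auctions under heterogeneous buyer behavior. In *EC*, 2018.

K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. In *NeurIPS*, 2013.

K. Amin, A. Rostamizadeh, and U. Syed. Repeated contextual auctions with strategic buyers. In *NeurIPS*, 2014.

I. Ashlagi, C. Daskalakis, and N. Haghpanah. Sequential mechanisms with ex-post participation guarantees. In *EC*, 2016.

S. Balseiro, V. Mirrokni, and R. Paes Leme. Dynamic mechanisms with martingale utilities. *Management Science*, 2018.

S. Balseiro, A. Kim, and D. Russo. On the futility of dynamics in robust mechanism design. *Operations Research*, 2021.

F. Carlson. Une inégalité. *Arkiv för Matematik, Astronomi och Fysik*, 25B, 1934.

Y. Deng, S. Lahaie, and V. Mirrokni. A robust non-clairvoyant dynamic mechanism for contextual auctions. In *NeurIPS*, 2019.

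Y. Deng, S. Lahaie, and V. Mirrokni. Robust pricing in dynamic mechanism design. In *ICML*, 2020.

N. Golrezaei, A. Javanmard, and V. Mirrokni. Dynamic incentive-aware learning: Robust pricing in contextual auctions. In *NeurIPS*, 2019.

P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu. Locally robust implementation and its limits. *Journal of Economic Theory*, 2012.

N. Levinson and H. P. McKean. Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Mathematica*, 112, 1964.

G. Lopomo, L. Rigotti, and C. Shannon. Uncertainty in mechanism design. Working paper, 2021.

V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Optimal dynamic mechanisms with ex-post IR via bank accounts. arXiv:1605.08840, 2016.

V. Mirrokni, R. Paes Leme, P. Tang, and S. Zuo. Non-clairvoyant dynamic mechanism design. In *EC*, 2018.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

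M. Ollár and A. Penta. Incentive compatibility and belief restrictions. UPF Economics Working Paper 1918, 2025.

# Appendix

## A Helper Lemmas

**Lemma A.1.** *Let $Y\ge0$ have monopoly revenue $m>0$ and finite mean, and let $Y'$ be an independent copy. Then:*

1. *$\mathbb E[(Y-r)^+]-\mathbb E[(Y-s)^+]\le m\ln(s/r)$ for $0<r\le s$.*
2. *$\mathbb E[\min(Y,s)]\le m(1+\ln(s/m))\le\epsilon s+m\ln(1/\epsilon)$ for $s\ge m$ and $\epsilon>0$.*
3. *$\mathbb E[\min(Y,Y')]\le2m$.*

*Proof.* Integrate the bound $\Pr[Y\ge z]\le\min(1,m/z)$, or its square for part 3. The last inequality in part 2 is $1+\ln z\le z$ at $z=\epsilon s/m$. □

For an arbitrary DIC mechanism, Myerson's lemma [Myerson, 1981] shows that $x_t(h,\cdot)$ is non-decreasing for every history $h$. If $V_t$ is bounded, extend this function by $1$ to the right of $V_t$. Let $\nu_t^h$ be the lottery whose distribution function is its right-continuous version. This lottery depends only on the allocation rule.

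**Lemma A.2.** *Let a mechanism be DIC for $F_{(1,T)}$ with $\gamma=1$, and let $C_0$ be the buyer's expected total utility. For a sequence of values, write $\nu_t$ for $\nu_t^h$ at $h=v_{(1,t-1)}$. Then for every such sequence,*

$$\sum_t(v_tx_t-p_t)=C_0+\sum_t\big(u_{\nu_t}(v_t)-U_{F_t}(\nu_t)\big).\tag{4}$$

*Moreover,*

$$\mathsf{Rev}\le\mathbb E\Big[\sum_t\big(P_{F_t}(\nu_t)+U_{F_t}(\nu_t)\big)\Big]-C_0.\tag{5}$$

*Proof.* By the envelope formula, there is a number $k(h)$ such that

$$v\,x_t(h,v)-p_t(h,v)+C_t(h,v)=k(h)+\int_0^vx_t(h,z)\,dz=k(h)+u_{\nu_t^h}(v).$$

Averaging over $v\sim F_t$ gives $C_{t-1}(h)=k(h)+U_{F_t}(\nu_t^h)$. Subtracting and summing over $t$ gives (4), since $C_T=0$.

Revenue is expected welfare minus $C_0$. Since $x_t(h,v)\le\nu_t^h([0,v])$, the expected welfare of stage $t$ given $h$ is at most $P_{F_t}(\nu_t^h)+U_{F_t}(\nu_t^h)$. This gives (5). □

## B Omitted Proofs in Section 3

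### B.1 Proof of Lemma 3.1

Rescale so that $c=1$, and let $R(r)=\mathbb E[(X-r)^+]$. If $R(\mu+\Delta)\le6$, take $\pi=\pi^0$. We may therefore assume $R(\mu+\Delta)>6$, and hence $\mu>6$.

**Notation.** We use $\hat f(y)=\int e^{-iyr}f(r)\,dr$, so that $\|f\|_2^2=\frac1{2\pi}\int|\hat f|^2$. Let $\chi(y)=\mathbb E[e^{-iyX}]$. Let $S(r)=\Pr[X\ge r]$ for $r\ge0$, extended by zero to $r<0$. Then

$$1-\chi(y)=iy\hat S(y),\qquad|\hat S|\le\mu,\qquad|\chi'|\le\mu.$$

From $S(r)\le\min(1,1/r)$ we get $\int S^2\le2$ and $\int S^{4/3}\le4$. Together with Young's inequality, this gives

$$\|S\|_2\le\sqrt2,\qquad\|S*S\|_2\le\|S\|_{4/3}^2\le8.\tag{6}$$

Let $L=16\mu$. Let $Z$ be independent of $X$, with density $\psi(r)=re^{-r/L}/L^2$ on $r\ge0$. Then

$$\mathbb E[Z]=2L,\qquad\hat\psi(y)=(1+iLy)^{-2},\qquad\|\psi\|_2=\frac1{2\sqrt L}.$$

The function $\Psi(r)=\mathbb E[(r-Z)^+]$ vanishes for $r\le0$ and satisfies $\Psi''=\psi$.

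Finally, let $K(z)=(z-\bar z)^2/\bar z$, with $K(0)=0$. For $z=\varrho e^{i\vartheta}$ we have $K(z)=-4\varrho e^{i\vartheta}\sin^2\vartheta$, and so

$$|\partial_\varrho K|^2+|\varrho^{-1}\partial_\vartheta K|^2=16\sin^2\vartheta\,(2\sin^2\vartheta+4\cos^2\vartheta)\le64\sin^2\vartheta.$$

In particular, $K$ is $8$-Lipschitz. Also $|\sin\vartheta|\le|e^{-i\vartheta}-\varrho|=|1-z|$. Since $|\chi|\le1$, it follows that

$$|K(\chi)|\le\min\big(4,\ 4y^2|\hat S|^2\big),\qquad|(K\circ\chi)'|\le8\mu|y||\hat S|\quad\text{a.e.}\tag{7}$$

At zeros of $\chi$ we have $|y\hat S|=1$, and the second bound follows there from the Lipschitz property.

**Step 1: the function $H$.** Define $G$ by

$$\hat G(y)=-\hat\psi(y)\,K(\chi(y))/y^2.$$

By (7), both $\hat G$ and $y^2\hat G$ are integrable. Also, $\hat G(-y)$ is the conjugate of $\hat G(y)$. Hence $G$ is real and $C^2$, and $G'$ vanishes at infinity. By (6), (7) and the Cauchy–Schwarz inequality,

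$$\|G\|_\infty\le\frac4{2\pi}\int|\hat\psi||\hat S|^2\le4\|\psi\|_2\|S*S\|_2\le\frac{16}{\sqrt L}=\frac4{\sqrt\mu}.\tag{8}$$

Set

$$H(r)=2\,\mathbb E[\Psi(r-X)]-\mathbb E[\Psi(r+X)]+G(r).$$

To prove (3), consider the continuous integrable function

$$\begin{aligned}D(\theta)&=\mathbb E\int_{-X}^{X}\int_{-X'}^{X'}\psi(\theta+s+s')\,ds'\,ds\\&=\mathbb E\big[\Psi(\theta+X+X')-2\Psi(\theta+X-X')+\Psi(\theta-X-X')\big].\end{aligned}$$

Its transform is $\hat\psi\cdot\big((\bar\chi-\chi)/(iy)\big)^2=\hat G\bar\chi$. By Fourier inversion, $D(\theta)=\mathbb E[G(\theta+X)]$. Substituting this into $\mathbb E[H(\theta+X)]$ gives (3). Since $X,X'\ge0$, we conclude that

$$\mathbb E[H(\theta+X)]=0\qquad\text{for all }\theta\le0.\tag{9}$$

**Step 2: $H''$ is almost a probability density.** We have $H''=\ell+g$, where $\ell(r)=\mathbb E[2\psi(r-X)-\psi(r+X)]$ and $g=G''$. Write $f^\pm$ for the positive and negative parts of a function $f$.

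Clearly $\int\ell=1$. For $s,d\ge0$,

$$\psi(s)-2\psi(s-d)\le L^{-2}e^{-s/L}\big(s-2(s-d)^+\big).$$

The positive part of $s-2(s-d)^+$ is a triangle of area $d^2$. Hence $\int(\psi(s)-2\psi(s-d))^+ds\le\min(1,d^2/L^2)$. Taking $s=r+X$ and $d=2X$, we obtain

$$\int\ell^-\le\mathbb E\Big[\min\Big(1,\frac{4X^2}{L^2}\Big)\Big]=\int_0^{L/2}\frac{8r}{L^2}S(r)\,dr\le\frac4L=\frac1{4\mu}.$$

Next, $\hat g=\hat\psi\,K(\chi)$ is Lipschitz. Write $w=L|y|$. By (7),

$$|\hat g|\le\frac{4|\hat S|^2}{L^2},\qquad|\hat g'|\le\frac{8\mu|\hat S|}{L}\left(\frac{w^2}{(1+w^2)^{3/2}}+\frac w{1+w^2}\right)\le\frac{8\mu|\hat S|}L.$$

Plancherel's theorem and (6) give $\|g\|_2\le32/L^2$ and $\|rg\|_2\le8\sqrt2\,\mu/L$. For every $s>0$, Cauchy–Schwarz with the weight $s^2+r^2$ gives $\|g\|_1^2\le\pi(s\|g\|_2^2+\|rg\|_2^2/s)$, where $\pi$ here denotes the number. Optimizing over $s$ yields Carlson's inequality, and so

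$$\|g\|_1^2\le2\pi\|g\|_2\|rg\|_2\le\frac{512\sqrt2\,\pi\mu}{L^3}=\frac{\sqrt2\,\pi}{8\mu^2}<\Big(\frac3{4\mu}\Big)^2.$$

Since $\int g=\hat g(0)=K(1)=0$, we have $\int g^-\le3/(8\mu)$. With $\eta=5/(8\mu)$, we conclude that

$$\int(H'')^-\le\eta,\qquad\int(H'')^+\le1+\eta.$$

**Step 3: the lotteries.** Push the measures $(H'')^+dr/(1+\eta)$ and $(H'')^-dr/(1+\eta)$ forward under the map $r\mapsto(r+\Delta)^+$. Put the missing mass of each at $\infty$, and call the resulting lotteries $\pi$ and $\pi^0$.

We have $H'(r)=2\Pr[Z+X\le r]-\Pr[Z-X\le r]+G'(r)$, which tends to $0$ as $r\to-\infty$. Hence, for $v\ge0$,

$$\pi([0,v])-\pi^0([0,v])=\frac{H'(v-\Delta)}{1+\eta}.$$

Integrating in $v$ gives

$$u_\pi(v)-u_{\pi^0}(v)=\frac{H(v-\Delta)-H(-\Delta)}{1+\eta}.$$

Now take $v=X+\theta$ with $\theta\in[0,\Delta]$. By (9), the pair is balanced with fee $\phi=-H(-\Delta)/(1+\eta)$.

**Step 4: the fee.** By Jensen's inequality, (8), Lemma A.1(1) and $\mu>6$,

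$$\begin{aligned}-H(-\Delta)&=\mathbb E[R(\Delta+Z)]-G(-\Delta)\ge R(\Delta+32\mu)-\frac4{\sqrt6}\\&\ge R(\mu+\Delta)-\ln32-\frac4{\sqrt6}\ge R(\mu+\Delta)-5.2.\end{aligned}$$

The last quantity lies in $(0,\mu]$. Dividing it by $1+\eta$ therefore loses at most $\eta\mu=5/8$. Hence $\phi\ge R(\mu+\Delta)-6>0$. □

### B.2 Proof of Corollary 3.1

Let $m=\mathsf{Mye}(F_t)$, which is at least the monopoly revenue of $X_t$. Since $v_t-\mu_t$ has the law of $X_t-\mathbb E[X_t]$, Lemma 3.1 gives

$$\phi_t\ge\mu_t-\mathbb E[\min(v_t,\mu_t+\Delta_t)]-6m.$$

Apply Lemma A.1(2) with $s=\mu_t+\Delta_t\ge m$. □

### B.3 Proof of Lemma 3.2

Fix a sequence of values and an index $\tau$. Apply (4) and ex-post IR to the sequence $(v_1,\dots,v_{\tau-1},0,\dots,0)$. Its first $\tau$ lotteries are those of the original sequence. Since $0\le u_\nu(v)\le v$, we get

$$\sum_{t\le\tau}U_{F_t}(\nu_t)-C_0\le\sum_{t<\tau}v_t.$$

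On the original sequence, $U_{F_t}(\nu_t)\le\mu_t$ for $t>\tau$. Add these bounds and minimize over $\tau$. The claim then follows from (5) and $P_{F_t}(\nu_t)\le\mathsf{Mye}(F_t)$. □

### B.4 Proof of Lemma 3.3

Let $\tau$ be the last stage with $\mathsf{fee}_\tau=\mathrm{bal}_\tau$. It exists because $\mathrm{bal}_1=0$. Summing (2) over $t<\tau$ gives $\sum_{t\le\tau}\mathsf{fee}_t\ge\lambda_G\sum_{t<\tau}v_t$. For every $t>\tau$ we have $\mathsf{fee}_t=\lambda_P\phi_t$. □

### B.5 Proof of Lemma 3.4

Condition on the history before stage $t$. The increment of the balance is $Y-\mathsf{fee}_t$, where $Y\in[0,v_t]$ is the utility from the price lottery. By (1), the increment has mean at least $\lambda\mu_t$. Let $\xi=\lambda/A$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get

$$\mathbb E\big[e^{-\xi(Y-\mathsf{fee}_t)}\big]\le\exp\Big(-\xi\lambda\mu_t+\frac{\xi^2A\mu_t}2\Big)=\exp\Big(-\frac{\lambda^2\mu_t}{2A}\Big).$$

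Let $W_t=\sum_{s\le t}\mu_s$, and note that $\mu_t\le A$. By iteration and Markov's inequality,

$$\Pr[\mathrm{bal}_t<A]\le e^{\lambda}e^{-\lambda^2W_{t-1}/(2A)}\le e^{3/2}e^{-\lambda^2W_t/(2A)}.$$

We have $P_{F_t}(\pi_t)+\phi_t\le P_{F_t}(\pi_t)+U_{F_t}(\pi_t)\le\mu_t\le A$. So if $\mathrm{bal}_t\ge A$, then $\alpha_t=1$, and the stage earns $(1-\lambda)(P_{F_t}(\pi_t)+\phi_t)$ in expectation. Otherwise it earns at least zero. The total shortfall is at most

$$e^{3/2}\sum_t\mu_te^{-\lambda^2W_t/(2A)}\le e^{3/2}\int_0^\infty e^{-\lambda^2w/(2A)}dw\le\frac{9A}{\lambda^2}.\qquad\square$$

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

An exactly truthful mechanism is DIC for $(F',\dots,F')$ for every $F'\in\mathcal F$. So (4) holds for each $F'$, with its own constant $C_0$. Let $\nu_t^0$ be the lottery after $t-1$ zero bids. Subtract (4) at the all-zero sequence from (4) at an arbitrary sequence. The constant cancels, and we find that

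$$\sum_t\big(U_{F'}(\nu_t)-U_{F'}(\nu_t^0)\big)$$

equals an expression in which $F'$ does not appear.

Now average over value sequences drawn from $F$. By linearity, the lotteries

$$\pi=\frac1T\sum_t\mathbb E_F[\nu_t],\qquad\pi^0=\frac1T\sum_t\nu_t^0$$

form a balanced pair for $\mathcal F$. Call its fee $\phi$. Ex-post IR at the all-zero sequence, together with (4) for $F$, gives $C_0\ge T\,U_F(\pi^0)$. By (5),

$$\mathsf{Rev}\le T\big(P_F(\pi)+U_F(\pi)-U_F(\pi^0)\big)=T\big(P_F(\pi)+\phi\big)\le T\cdot\mathsf{Val}(F,\mathcal F).$$

For the converse, choose a pair with $\phi\ge0$ that is within $1/T$ of the supremum. Apply Lemma 3.4 with $A=\mathbb E[v^2]/\mu$ and $\lambda=T^{-1/3}$. □

### C.2 Proof of Proposition 4.1

Let $(\pi,\pi^0)$ be balanced with fee $\phi$. It suffices to show that $P_F(\pi)+\phi\le\mathsf{Mye}(F)$.

*Case 1.* Since $F$ has no atoms, the left derivative of $s\mapsto\mathbb E[u_\pi(sv)]$ at $s=1$ is

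$$\int\mathbb E[v\mathbf 1\{v\ge r\}]\,d\pi(r)=P_F(\pi)+U_F(\pi).$$

By balance, this derivative is the same for $\pi^0$. Hence $P_F(\pi)+\phi=P_F(\pi^0)\le\mathsf{Mye}(F)$.

*Case 2.* Let $S_F(r)=\Pr_F[v\ge r]$ and $R_F(r)=\mathbb E_F[(v-r)^+]$, both zero at $\infty$. The function $S_F$ is continuous. Differentiating the balance condition in $\theta$, from one side if necessary, shows that $\pi$ and $\pi^0$ have the same sale probability $q$ under $F$.

Let $r^*$ be a monopoly price of $F$, and let $h$ be the hazard rate of $F$, taken to be zero below the support. Since $h$ is non-decreasing and $r^*$ maximizes $rS_F(r)$, we have $h\le1/r^*$ to the left of $r^*$ and $h\ge1/r^*$ to the right. The function $R_F-r^*S_F$ has derivative $S_F\cdot(r^*h-1)$ where $S_F>0$, and it vanishes beyond the support. It is therefore minimized at $r^*$, and so

$$U_F(\pi^0)-r^*q\ge R_F(r^*)-\mathsf{Mye}(F).$$

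On the other hand,

$$P_F(\pi)+U_F(\pi)-r^*q=\int\mathbb E\big[(v-r^*)\mathbf 1\{v\ge r\}\big]d\pi(r)\le R_F(r^*).$$

Subtracting the first inequality from the second finishes the proof. □

### C.3 Proof of Lemma 4.1

In this proof $\mu=\mathbb E[X]$, $R(r)=\mathbb E[(X-r)^+]$ and $S(r)=\Pr[X\ge r]$, with $R(\infty)=S(\infty)=0$. Balance means that

$$\phi=\int R(r-\theta)\,d(\pi-\pi^0)(r)\qquad\text{for all }\theta\in[0,\Delta].\tag{10}$$

*First bound: $\phi\le R(\mu)+c$.* The right derivative of (10) at $\theta=0$ gives $\int S\,d(\pi-\pi^0)=0$. Hence $\phi=\int(R-\mu S)\,d(\pi-\pi^0)$. For finite $r$,

$$R(r)-\mu S(r)=\mathbb E\big[(X-\mu)\mathbf 1\{X\ge r\}\big]-rS(r).$$

The expectation lies in $[0,R(\mu)]$, and $rS(r)\in[0,c]$. So the integrand takes values in $[-c,R(\mu)]$ on all of $[0,\infty]$. Since $\pi$ and $\pi^0$ are probability measures, the bound follows.

*Second bound: $\phi\le R(\Delta)+2c$.* Let $Y=\min(X',\Delta)$, where $X'$ is an independent copy of $X$. Take twice (10) at $\theta=0$ and subtract the average of (10) over $\theta=Y$. This gives $\phi=\int k\,d(\pi-\pi^0)$, where

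$$\begin{aligned}k(r)&=2R(r)-\mathbb E[(X+Y-r)^+]\\&=\Big(R(r)-\mathbb E[(Y-r)^+]\Big)-\mathbb E\big[(X+Y-r)^+-(X-r)^+-(Y-r)^+\big].\end{aligned}$$

The first term equals $R(\max(r,\Delta))$, which lies in $[0,R(\Delta)]$. For $x,y,r\ge0$,

$$0\le(x+y-r)^+-(x-r)^+-(y-r)^+\le\min(x,y).$$

By Lemma A.1(3), the last expectation therefore lies in $[0,2c]$. So $k$ takes values in $[-2c,R(\Delta)]$, and the bound follows.

Together, the two bounds give $\phi\le R(\max(\mu,\Delta))+2c$. By Lemma A.1(1), $R(\max(\mu,\Delta))\le R(\mu+\Delta)+c\ln2$, which proves the lemma. □

### C.4 Proof of Corollary 4.1

Theorem 4.2 and Lemma A.1(2) give

$$\mathsf{Val}\ge\mu-\mathsf{Mye}(F)\big(7+\ln(3\rho/2)\big).$$

If $\rho\le11$, then $\mathsf{Val}\ge\mathsf{Mye}(F)\ge\mu/11$. For $\rho\ge11$, the function $1-(7+\ln(3\rho/2))/\rho$ is increasing, and at $\rho=11$ it exceeds $0.1$. This proves the lower bound.

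If $X$ is exponential and $F$ is its law, Proposition 4.1 gives $\mathsf{Val}=\mu/e$.

Finally, let $\Pr[X\ge r]=1/r$ on $[1,e^{\rho-1}]$ with $X\le e^{\rho-1}$, and let $F$ be the law of $X$. Then $\mathsf{Mye}(F)=1$, $\mu=\rho$, and $\mathbb E[(X-\mu)^+]=\rho-1-\ln\rho$. Theorem 4.2 gives $\mathsf{Val}\le\rho-\ln\rho+3$ for every $\Delta>0$. □
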